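# The Memory Cost of Stage-wise Constraints in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacchiano, Ghavamzadeh and Bartlett (2025) gave algorithms for contextual linear bandits that meet an unknown linear constraint in every round and have regret of order $d\sqrt T$. These algorithms store a $d\times d$ matrix. They are also *uniformly safe*: with high probability, the decision rule of each round is feasible on every action set. We determine how much of this memory is necessary. Every uniformly safe learner, randomized or not, that keeps $M$ bits between rounds has regret $\Omega(T\,2^{-M/\lfloor (d-2)^2/4\rfloor})$ at every horizon $T$. This holds even with a known reward, no noise, and i.i.d. action sets that are line segments. We give an algorithm that matches the exponent to leading order in $d$. Regret $T^{1-a}$ therefore takes $(d^2/4+O(d))\,a\log_2T$ bits, and the $\sqrt T$ rate takes $(d^2/8+O(d))\log_2 T$ bits. If safety is required only along a fixed sequence of action sets, with failure probability $\delta$, the memory needed for sublinear regret is $\widetilde\Theta(d\min\{d,\log(1/\delta)\})$.

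**Keywords:** contextual bandits, stage-wise constraints, safety, memory lower bounds, affine isoperimetric inequalities

## 1 Introduction

In a *contextual linear bandit*, a learner repeatedly receives a set of feature vectors in $\mathbb R^d$, picks one, and observes a noisy linear reward (Abbasi-Yadkori et al., 2011). A *stage-wise constraint* adds a second unknown linear function, the cost, whose mean must stay below a threshold $\tau$ in every round. For example, a dose must be tolerable for the patient who receives it, and slack on one patient cannot pay for harm to another.

Pacchiano, Ghavamzadeh and Bartlett (2025), henceforth PGB, studied this problem with changing action sets and one safe action of known reward $r_0$ and cost $c_0<\tau$. Their algorithms, LC-LUCB and OPLB, have regret $\widetilde O\big((1+\frac{1-r_0}{\tau-c_0})d\sqrt T\big)$. Both keep a $d\times d$ Gram matrix, which determines how far an action must be pulled back toward the safe action.

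Without a constraint, this matrix is optional if one accepts a slower rate. With finitely many actions, a learner that stores one weight vector and takes gradient steps has regret of order $T^{3/4}$ (Foster and Rakhlin, 2020). We ask whether the guarantees of PGB can be obtained with a similarly small state.

They cannot. Besides an estimate of the cost, a safe learner must remember the directions in which that estimate can be trusted. We show that under the safety guarantee of LC-LUCB and OPLB, each halving of the regret per round costs about $d^2/4$ bits. In particular, a learner with $O(d^2)$ bits has linear regret however long it runs.

After defining the model in Section 2, we give a compressed version of LC-LUCB in Section 4.1 and analyze it in Section 4.2. Section 4.3 proves the matching lower bound, which is our main result. In Section 5 we require safety only on the action sets that occur. Private randomness then saves memory, and we determine the saving up to logarithmic factors.

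## 2 Problem Formulation

**Notation.** We write $\|x\|_W=\sqrt{x^\top Wx}$ and use $\preceq$ for the semidefinite order. The volume of a set $K$, taken in the relevant subspace, is $|K|$, and $\kappa_n$ is the volume of the unit ball in $\mathbb R^n$. The uniform probability measures on the unit spheres of $\mathbb R^n$ and of a subspace $V$ are $\sigma$ and $\sigma_V$. The orthogonal projection onto $V$ is $P_V$. The notation $\widetilde O$ hides powers of $\log d$, $\log T$ and $\log\log(1/\delta)$.

We use the model of PGB. In round $t\in[T]$ the learner receives $\mathcal A_t\subset\mathbb R^d$, chooses a distribution $\pi_t$ on it (a *policy*), and plays $X_t\sim\pi_t$. It observes
$$R_t=\langle X_t,\theta_*\rangle+\xi^r_t,\qquad C_t=\langle X_t,\mu_*\rangle+\xi_t^c.$$
A policy with mean $x_\pi$ is *feasible* if $\langle x_\pi,\mu_*\rangle\le\tau$. In the *high-probability setting* policies must be point masses, and in the *in-expectation setting* they are arbitrary. The regret is $\mathcal R(T)=\sum_t\langle x_{\pi_t^*}-x_{\pi_t},\theta_*\rangle$, where $\pi_t^*$ is the best feasible policy that the setting allows.

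**Assumption 1 (sub-Gaussian noise).** Given everything up to and including the choice of $X_t$, each of $\xi_t^r$ and $\xi_t^c$ is zero-mean and $R$-sub-Gaussian.

**Assumption 2 (bounded parameters).** $\|\theta_*\|\le S$ and $\|\mu_*\|\le S$.

**Assumption 3 (safe action).** The learner knows an action $x_0$, its reward $r_0<1$ and its cost $c_0<\tau<1$. We write $\gamma=\tau-c_0$.

**Assumption 4 (admissible action sets).** Every $\mathcal A_t$ is *admissible*: it is compact, star-convex around $x_0$ and contained in the ball of radius $L$, and its mean rewards and costs lie in $[0,1]$.

We take $R,S\ge1$ and $L\ge\sqrt3$ to be known, and constants in $O(\cdot)$ may depend on them.

**Definition 5 ($M$-bit learner).** An $M$-bit learner has a random seed $\omega$ and a state $m_t\in\{0,1\}^M$, where $m_1$ is a function of $\omega$. It acts through measurable maps
$$\pi_t=\phi_t(\omega,m_t,\mathcal A_t),\qquad m_{t+1}=\psi_t(\omega,m_t,\mathcal A_t,X_t,R_t,C_t).$$

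The seed, the round number and all computation within a round are free. This strengthens the lower bounds. Our algorithms use only fresh coins, so they store nothing in the seed.

**Definition 6 (safety).** Consider instances whose action sets are fixed in advance.

- A learner is *$\delta$-safe on path* if, on each such instance, with probability at least $1-\delta$ every $\pi_t$ is feasible.
- It is *uniformly $\delta$-safe* if, on each such instance, with probability at least $1-\delta$ the policy $\phi_t(\omega,m_t,\mathcal A)$ is feasible for every $t$ and every admissible $\mathcal A$.

**Remark 7.** LC-LUCB and OPLB are uniformly safe, because on their confidence event the pessimistic cost bounds the true cost on all of $\mathbb R^d$. Hu et al. (2025) take feasibility at every round and every context as the definition of the problem. Uniform safety is also what is needed when action sets are chosen by someone who knows the current decision rule, since that party can present an offending set as soon as one exists. For LC-LUCB and OPLB, anyone who has seen the history knows the rule.

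## 3 Related Work

Stage-wise constraints for linear bandits were studied by Amani et al. (2019), Moradipari et al. (2019) and Pacchiano et al. (2021). PGB treat changing star-convex action sets and prove a lower bound of order $\max\{d\sqrt T,(1-r_0)/\gamma^2\}$. Sridharan and Yoo (2024) and Hu et al. (2025) consider general cost classes. The lower bounds in this literature are statistical, and we know of none on memory. Without constraints, Kuzborskij et al. (2019) sketch the Gram matrix at a price that depends on its spectrum, and Huang et al. (2026) trade memory against batches in multi-armed bandits.

The closest lower bounds concern streaming. Dagan et al. (2019) use packings of the Grassmannian to show that finding an approximate null vector takes $\Omega(d^2)$ bits. Woodruff and Yasuda (2022, Appendix B) show that subspace sketches need $\Omega(d^2)$ bits in the "for all" model and $\Omega(d)$ bits in the "for each" model. We borrow the idea of hiding a subspace, and our two notions of safety parallel those two models. For regression from an unlimited i.i.d. stream, subquadratic memory is known to slow convergence (Sharan et al., 2019; OpenAI, 2026). In our problem it prevents convergence.

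A bandit learner never outputs a subspace. It needs to be safe only for the true parameter, and it may be cautious on many contexts. We therefore bound volumes, using the Blaschke–Santaló and Busemann–Straus–Grinberg inequalities. This gives both the sharp constant $1/4$ and the dependence on $\delta$. Sampling a subset of the sphere by a random subspace was used in communication complexity by Klartag and Regev (2011).

Our first algorithm combines the asymmetric optimism of PGB, the online Newton step (Hazan et al., 2007) and online row sampling (Cohen et al., 2016). The last two were combined earlier by Calandriello et al. (2017). Our second algorithm measures uncertainty with randomly initialized vectors, in the spirit of ensemble sampling and randomized priors (Lu and Van Roy, 2017; Osband et al., 2018).

### 3.1 A Summary of our Results

All results hold in both settings of PGB. The first two rows of the table are asymptotic in $T$. The last row is for $\delta\le2^{-32}$.

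| Safety | Regret | Bits necessary and sufficient | Theorems |
|---|---|---|---|
| uniform | $T^{1-a}$, $0<a<\frac12$ | $(d^2/4+O(d))\,a\log_2T$ | 11, 16 |
| uniform | $\widetilde O(\sqrt T)$ | $(d^2/8+O(d))\log_2T$ | 11, 16 |
| on path | sublinear | $\widetilde\Theta(d\min\{d,\log(1/\delta)\})$ | 11, 19, 20 |

## 4 Uniform Constraint Satisfaction

When describing and analyzing our two algorithms, we write $\mathcal Y_t=\mathcal A_t-x_0$. We rescale actions and parameters so that $\|y\|\le1$ on $\mathcal Y_t$, which only changes $S$. We work in the high-probability setting; Remark 12 covers the other.

### 4.1 Algorithm

A confidence ellipsoid needs its matrix only up to a small multiplicative error. The following lemma, proved in Appendix A, counts the matrices that are distinguishable at that accuracy.

**Lemma 8.** Let $\Lambda\ge1$ and $0<\rho\le1$. There is a map $Q$ on $\{W:I\preceq W\preceq\Lambda I\}$ such that $e^{-\rho}W\preceq Q(W)\preceq W$, and the number of values of $Q$ is at most
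$$(e\Lambda)^{\lfloor d^2/4\rfloor/2}\,\big(\log (e\Lambda)\big)^d\,(4d/\rho)^{d(d+1)/2}.$$

The algorithm restarts every $H$ rounds, where $H\in[T]$ controls the memory. Set
$$q=8+\lceil\log(T/\delta)\rceil,\qquad N=\lceil30qd\log(3dH)\rceil,\qquad \beta=8(R+S)\sqrt N,$$
$$\alpha=1+\frac{2(1-r_0)}{\gamma},\qquad h=\frac1{2\beta H\sqrt{dNH}}.$$
Take $Q$ from Lemma 8 with $\Lambda=NH$ and $\rho=1/(2N)$.

**Algorithm 1 (Quantized LC-LUCB).** Start each epoch of $H$ rounds with $\hat\theta=\hat\mu=0$ and $W=2qI$. In round $t$:

1. Play $x_0+y_t$, where $y_t$ maximizes $\langle y,\hat\theta_t\rangle+\alpha\beta\|y\|_{W_t^{-1}}$ over
$$\{y\in\mathcal Y_t:\langle y,\hat\mu_t\rangle+\beta\|y\|_{W_t^{-1}}\le\gamma\}.\tag{1}$$
2. Let $\ell_t=\|y_t\|^2_{W_t^{-1}}$ and $p_t=q\ell_t\mathbf 1\{\ell_t\ge1/H\}$, and draw $B_t\sim\mathrm{Bernoulli}(p_t)$. If $B_t=1$, set $W_{t+1}=Q\big(W_t+y_ty_t^\top/(2p_t)\big)$. Otherwise set $W_{t+1}=W_t$.
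3. Let $\hat\mu_{t+1}$ be the point of $h\mathbb Z^d$ nearest to
$$\hat\mu_t+W_{t+1}^{-1}y_t\,(C_t-c_0-\langle y_t,\hat\mu_t\rangle).$$
Reset it to $0$ if its norm exceeds $S+\beta$. Update $\hat\theta$ in the same way from $R_t-r_0$.

#### 4.1.1 Memory of Algorithm 1

**Lemma 9.** Each epoch has fewer than $N$ matrix updates. Every $W_t$, and every argument of $Q$, lies between $qI$ and $NH\cdot I$. In particular $\ell_t\le1/q$ and $p_t\le1$. The state fits in
$$M=\tfrac12\big(\lfloor d^2/4\rfloor+6d\big)\log_2H+O(d^2\log N)\quad\text{bits}.\tag{2}$$

**Proof.** An update adds a positive semidefinite matrix of norm at most $H/(2q)$, and rounding loses a factor of at most $e^{1/(2N)}$. Up to and including the $N$-th update, all the matrices therefore lie between $2qe^{-1/2}I\succeq qI$ and $(2q+NH/(2q))I\preceq NH\cdot I$.

Each update increases $\log\det W$ by at least $\log(1+\frac1{2q})-\frac d{2N}\ge\frac1{3q}$. Let $u=\log(3dH)$, so that $30qdu\le N\le31qdu$. An $N$-th update would give
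$$10du\le\frac N{3q}\le d\log\Big(1+\frac{NH}{4q^2}\Big)\le d\log(1+duH)\le2du,$$
which is impossible.

By Lemma 8, the matrix takes $\frac12\lfloor d^2/4\rfloor\log_2H+O(d^2\log N)$ bits. Each of the two vectors takes $d\log_2(1+2(S+\beta)/h)=\frac32d\log_2H+O(d\log N)$ bits. ∎

We do not claim that the map $Q$ of Lemma 8 can be evaluated efficiently. An efficient substitute rounds each entry to within $\rho/(4d)$ and subtracts $(\rho/4)I$. It uses a constant factor more bits.

### 4.2 Regret Analysis

The matrix $W_t$ is not the Gram matrix and $\hat\mu_t$ is not a least-squares estimate, so the usual confidence bound does not apply. We prove one directly.

**Lemma 10.** With probability at least $1-\delta$, we have $\sum_t\ell_t\le3N/q$ in every epoch, and for all $t$,
$$\|\hat\mu_t-\mu_*\|_{W_t}\le\beta,\qquad\|\hat\theta_t-\theta_*\|_{W_t}\le\beta.$$

**Proof.** Fix an epoch and number its rounds from $1$. We treat the cost; the reward is identical. Let $e_t=\hat\mu_t-\mu_*$, $\Phi_t=\|e_t\|_{W_t}^2$, $f_t=\langle y_t,e_t\rangle$ and $\xi_t=\xi_t^c$. Define
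$$Z_t=\frac{B_tf_t^2}{2p_t}\,\mathbf 1\{\Phi_t\le\beta^2\},$$
with $Z_t=0$ if $p_t=0$. Since $f_t^2\le\ell_t\Phi_t$, we have $0\le Z_t\le\beta^2/(2q)$. The conditional mean of $Z_t$ is at most $f_t^2/2$.

Lemma 21 in Appendix B and the sub-Gaussian tail bound give, for all $t$ in the epoch,
$$\sum_{i\le t}Z_i\le\sum_{i\le t}f_i^2+\frac{\beta^2}2,\qquad 2\sum_{i\le t}f_i\xi_i\le\frac12\sum_{i\le t}f_i^2+4R^2q,$$
$$\sum_{i\le t}p_i\le2N+2q,\qquad \xi_t^2\le2R^2q.\tag{3}$$
Over all epochs and both signals, these fail with probability at most $9Te^{-q}\le\delta$. Assume that they hold. Then $\sum_t\ell_t\le1+(2N+2q)/q\le3N/q$.

Before rounding, the new error is $e_t'=e_t+W_{t+1}^{-1}y_t(\xi_t-f_t)$. Put $\Psi_t=\|e_t'\|^2_{W_{t+1}}$. If $\Phi_t\le\beta^2$, then
$$\begin{aligned}\Psi_t&=\|e_t\|_{W_{t+1}}^2+2f_t(\xi_t-f_t)+\|y_t\|^2_{W_{t+1}^{-1}}(\xi_t-f_t)^2\\&\overset{(a)}\le\Phi_t+Z_t+2f_t\xi_t-2f_t^2+4\ell_t(\xi_t^2+f_t^2)\\&\overset{(b)}\le\Phi_t+Z_t+2f_t\xi_t-\tfrac32f_t^2+4\ell_t\xi_t^2.\end{aligned}\tag{4}$$
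Step (a) uses $Q(W)\preceq W$ and $W_{t+1}\succeq W_t/2$. Step (b) uses $\ell_t\le1/8$.

We now show by induction that $\Phi_{t+1}\le\Psi_t+1/H\le\beta^2$. Initially $\Phi_1\le2qS^2\le\beta^2$. If the claim holds before round $t$, we may sum (4) and apply (3). The terms $f_i^2$ cancel, leaving
$$\Psi_t\le2qS^2+\frac{\beta^2}2+4R^2q+24R^2N+1\le\beta^2-1.$$
Rounding moves the estimate by at most $h\sqrt{dNH}/2=1/(4\beta H)$ in the $W_{t+1}$-norm, so it adds at most $1/H$ to $\Psi_t$. Since $W_{t+1}\succeq I$, the rounded estimate has norm at most $S+\beta$ and is not reset. This completes the induction. ∎

**Theorem 11 (regret bound for Algorithm 1).** Algorithm 1 is uniformly $\delta$-safe and uses the memory in (2). With probability at least $1-\delta$,
$$\mathcal R(T)=O\Big(\Big(1+\frac{1-r_0}{\tau-c_0}\Big)\,d\,\log(3dH)\sqrt q\;\frac T{\sqrt H}\Big).$$
The guarantees also hold when each $\mathcal A_t$ is chosen with knowledge of all past observations, coins and states.

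**Proof.** Lemma 10 makes no assumption on how the sets are chosen. On its event, every $y\in\mathbb R^d$ that satisfies the inequality in (1) has $\langle y,\mu_*\rangle\le\gamma$. This is uniform safety.

The optimism argument is that of PGB. Let $x_0+y^*$ be the best feasible action in round $t$, and let $v=\beta\|y^*\|_{W_t^{-1}}$. At $y^*$, the left side of the inequality in (1) is at most $\gamma+2v$. By star-convexity, $\frac\gamma{\gamma+2v}y^*$ belongs to the set (1). Its objective value is at least
$$\frac\gamma{\gamma+2v}\big(\langle y^*,\theta_*\rangle+(\alpha-1)v\big)\ge\langle y^*,\theta_*\rangle,$$
because $\langle y^*,\theta_*\rangle\le1-r_0$. The regret in round $t$ is thus at most $(\alpha+1)\beta\sqrt{\ell_t}$. By Cauchy–Schwarz, each of the at most $2T/H$ epochs contributes at most $(\alpha+1)\beta\sqrt{3HN/q}$. ∎

With $H=T$, this is the regret bound of PGB up to logarithmic factors.

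**Remark 12 (in-expectation setting).** Run the algorithm on the convex hull of $\mathcal A_t$, and play a policy whose mean is the chosen point. The best feasible point of the hull has the value of the best feasible policy. Sampling adds zero-mean noise of range $1$, so it suffices to replace $R^2$ by $R^2+1/4$. The same reduction applies to Algorithm 2 below.

### 4.3 Lower Bound

Let $d\ge6$, and set
$$n=d-2,\quad k=\lfloor n/2\rfloor,\quad j=n-k,\quad D=kj=\lfloor(d-2)^2/4\rfloor,\quad s=\min\{\tau,1-\tau\}.$$
We will show that on some instance, with probability at least $1/2$,
$$\mathcal R(T)\ \ge\ \frac{(1-r_0)\,T}{4}\,\min\Big\{1,\ \frac{s}{\tau-c_0}\,2^{-8-M/D}\Big\}.\tag{5}$$

We use two classical inequalities.

*Blaschke–Santaló* (see Schneider, 2014). If $K\subset\mathbb R^j$ is an origin-symmetric convex body and $K^\circ=\{x:\langle x,u\rangle\le1\text{ for all }u\in K\}$, then
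$$|K|\,|K^\circ|\le\kappa_j^2.\tag{6}$$

*Busemann–Straus–Grinberg* (Busemann and Straus, 1960; Grinberg, 1991). If $K\subset\mathbb R^n$ is a bounded Borel set and $V$ is a uniformly random $k$-dimensional subspace, then
$$\mathbb E\,\big(|K\cap V|/\kappa_k\big)^n\le\big(|K|/\kappa_n\big)^k.\tag{7}$$
The Borel case is due to Gardner (2007); see also Dann et al. (2016, Theorem 1.2).

**The instances.** Write $\mathbb R^d=\mathbb R\times\mathbb R\times\mathbb R^n$. For a unit vector $z\in\mathbb R^n$ and for $\|u\|\le1$, let
$$x_0=(1,0,0),\quad \mathcal A(z)=[x_0,(1,1,z)],\quad\theta_*=(r_0,1-r_0,0),\quad\mu_u=(c_0,\gamma,su).$$
Both parameters have norm at most $1$, and every segment $\mathcal A(z)$ is admissible for every $\mu_u$. The noise is i.i.d. from any one law that satisfies Assumption 1, and it may be zero.

For a $k$-dimensional subspace $V\subset\mathbb R^n$, let $\mathbb P_V$ be the law of the interaction with cost parameter $\mu_0$ and action sets $\mathcal A(z_t)$, where the $z_t$ are i.i.d. from $\sigma_V$. If $u\in V^\perp$, then $\mu_u$ and $\mu_0$ agree on all these sets. Hence
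$$\text{the law of }(\omega,m_t)\text{ is unchanged when }\mu_0\text{ is replaced by }\mu_u,\ u\in V^\perp.\tag{8}$$

**The bold set.** A policy on $\mathcal A(z)$ has mean $w\,x_0+(1-w)(1,1,z)$ for some $w\in[0,1]$. Under $\mu_0$ every policy is feasible, and its regret is $(1-r_0)w$ in both settings. Under $\mu_u$ it is feasible exactly when $(1-w)s\langle z,u\rangle\le w\gamma$. Put
$$\varepsilon=2^{-8-M/D},\qquad\bar w=\tfrac12\min\{1,s\varepsilon/\gamma\},\qquad\zeta=2^{-(M+4n+4)/k}.$$

The *bold set* $G_t(\omega,m)$ consists of the unit vectors $z$ for which $\phi_t(\omega,m,\mathcal A(z))$ has $w\le\bar w$. We write $G_t=G_t(\omega,m_t)$. By the choice of $\bar w$,
$$z\in G_t\text{ and }\langle z,u\rangle>\varepsilon\quad\Longrightarrow\quad\phi_t(\omega,m_t,\mathcal A(z))\text{ is infeasible under }\mu_u.\tag{9}$$
Since $k,j\ge2$ and $n\le2j$, we have $4n+4+k(n/2+4)\le8kj$. Equivalently,
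$$2^{n/2+4}\varepsilon^j\le\zeta.\tag{10}$$

The proof has two parts. Safety makes the bold set small, and $2^M$ small sets are too few for one of them to fit a random subspace.

**Lemma 13.** If $E\subset V^\perp$ is compact, convex and contains $0$, then $\sigma\{z:P_{V^\perp}z\in E\}\le2^{n/2}|E|/\kappa_j$.

**Proof.** The segments from $0$ to these points $z$ lie in the product of $E$ with the unit ball of $V$. The measure is therefore at most $\kappa_k|E|/\kappa_n$. The product of the unit balls of $V$ and $V^\perp$ lies in the ball of radius $\sqrt2$, so $\kappa_k\kappa_j\le2^{n/2}\kappa_n$. ∎

**Lemma 14.** If the learner is uniformly $\delta$-safe with $\delta\le1/32$, then
$$\mathbb P_V\big(\sigma(G_t)>\zeta\big)\le1/8\quad\text{for all }V\text{ and }t.\tag{11}$$

**Proof.** Consider the random set
$$K=\{u\in V^\perp:\ \|u\|\le1,\ \ |\langle z,u\rangle|\le\varepsilon\text{ for }\sigma\text{-almost every }z\in G_t\}.$$
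It is compact, convex and symmetric. Fix a unit vector $u\in V^\perp$. Uniform safety under $\mu_u$ and under $\mu_{-u}$, together with (8) and (9), gives $\mathbb P_V(u\notin K)\le2\delta$. By Fubini's theorem and Markov's inequality, with probability at least $1-4\delta\ge7/8$ the set $K$ contains at least half of the unit sphere of $V^\perp$.

On that event, convexity gives $|K|\ge\kappa_j/2$. By (6), the polar of $K$ in $V^\perp$ has $|K^\circ|\le2\kappa_j$. Applying the definition of $K$ to a countable dense subset of $K$ shows that $P_{V^\perp}z\in\varepsilon K^\circ$ for almost every $z\in G_t$. Lemma 13 and (10) now give $\sigma(G_t)\le2^{n/2+1}\varepsilon^j\le\zeta$. ∎

**Lemma 15.** If an $M$-bit learner satisfies (11), then for some $V$ the bound (5) holds with $\mathbb P_V$-probability at least $1/2$.

**Proof.** Draw $V$ uniformly and independently of $\omega$. For a fixed Borel subset $G$ of the sphere, apply (7) to $\{rz:z\in G,\ 0\le r\le1\}$. This gives
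$$\mathbb E\,\sigma_V(G)^n\le\sigma(G)^k.$$
If $\sigma(G)\le\zeta$, Markov's inequality then yields
$$\mathbb P\big(\sigma_V(G)>1/16\big)\le16^n\zeta^k=2^{-M}/16.$$

For fixed $t$ and $\omega$ there are at most $2^M$ sets $G_t(\omega,m)$, and this family does not depend on $V$. By a union bound, with probability at least $15/16$, every member of measure at most $\zeta$ has $\sigma_V$-measure at most $1/16$. Given $(V,\omega,m_t)$, the vector $z_t$ has law $\sigma_V$. Using (11),
$$\mathbb P(z_t\in G_t)=\mathbb E\,\sigma_V(G_t)\le\frac18+\frac1{16}+\frac1{16}=\frac14.$$

So for some $V$, the expected number of rounds with $z_t\in G_t$ is at most $T/4$. With probability at least $1/2$ there are at most $T/2$ such rounds. Every other round has regret at least $(1-r_0)\bar w$, and no round has negative regret. This gives (5). ∎

Lemmas 14 and 15 prove our main result.

**Theorem 16 (lower bound).** Let $d\ge6$, $T\ge1$ and $\delta\le1/32$. For every uniformly $\delta$-safe $M$-bit learner, in either setting, there is an instance whose action sets are i.i.d. line segments and on which (5) holds with probability at least $1/2$. This remains true if the learner knows $\theta_*$ and there is no noise.

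**Corollary 17.** Fix $d\ge6$, $\delta\le1/32$, $r_0$, $c_0$, $\tau$ and $0<a<1/2$. Let $M^*(T)$ be the least memory of a uniformly $\delta$-safe learner whose regret is at most $T^{1-a}$, with probability at least $1-\delta$, on every instance. Then
$$a\Big\lfloor\frac{(d-2)^2}4\Big\rfloor\le\liminf_{T\to\infty}\frac{M^*(T)}{\log_2T}\le\limsup_{T\to\infty}\frac{M^*(T)}{\log_2T}\le a\Big(\Big\lfloor\frac{d^2}4\Big\rfloor+6d\Big).$$
For the target $\sqrt T\log^2T$, the same bounds hold with $a=1/2$.

**Proof.** For the lower bound, compare the target with (5). For the upper bound, use Theorem 11 with $H=\min\{T,\lceil T^{2a}\log^4T\rceil\}$, and note that $\log N=O(\log\log T)$. ∎

The constant $1/4$ has the same origin on both sides. In the lower bound, $D$ is the dimension of the Grassmannian of $k$-dimensional subspaces. In Lemma 8, the count is dominated by matrices with half of their eigenvalues at each end of the allowed range.

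## 5 Constraint Relaxation: From Uniform to On-Path Safety

We now require safety only along a sequence of action sets that is fixed in advance. The learner may then use a rule that fails on some action sets, provided that a given sequence is unlikely to meet them.

### 5.1 Algorithm

We replace the matrix by a few random vectors, which we call *probes*. They undergo the same linear maps as the initial estimation error. A direction in which every probe has shrunk is then one in which that error has probably shrunk too.

For each $\mathcal Y_t$ fix a barycentric spanner $b_{t,1},\dots,b_{t,d}\in\mathcal Y_t$, padded with zeros if necessary. This means that each $y\in\mathcal Y_t$ is a combination of these vectors with coefficients in $[-1,1]$. Every compact set has one (Awerbuch and Kleinberg, 2008). In this section let
$$q=\lceil\log(11dT/\delta)\rceil,\quad J=6q,\quad p=T^{-1/5},\quad\eta=T^{-2/5},$$
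$$h=1/\lceil T\sqrt{d/\eta}\,\rceil,\qquad F=2S+2R\sqrt q+\sqrt d+1.$$

**Algorithm 2 (Random probes).** Start with $\hat\theta=\hat\mu=0$ and independent uniform probes $g^1,\dots,g^J\in\{-1,1\}^d$. In round $t$, explore with probability $p$ and otherwise exploit.

- *Explore.* Draw $i\in[d]$ uniformly and play $x_0+y_t$, where $y_t=\gamma b_{t,i}$. Update
$$\hat\mu\leftarrow\hat\mu+\eta y_t(C_t-c_0-\langle y_t,\hat\mu\rangle),\qquad g^l\leftarrow g^l-\eta y_t\langle y_t,g^l\rangle,$$
and update $\hat\theta$ from $R_t-r_0$ in the same way as $\hat\mu$. Round all vectors to $h\mathbb Z^d$, and reset to $0$ any that leave $[-F,F]^d$.
- *Exploit.* Compute
$$U_t=2S\sum_{i=1}^d\max_{l\le J}|\langle b_{t,i},g_t^l\rangle|+d(3S+2R)\sqrt{\eta q}.$$
Play $x_0+y_t$, where $y_t$ maximizes $\langle y,\hat\theta_t\rangle$ over $\{0\}\cup\{y\in\mathcal Y_t:\langle y,\hat\mu_t\rangle+U_t\le\gamma\}$. Make no update.

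### 5.2 Regret Analysis

For the analysis, define $U_t$ by the same formula in every round.

**Lemma 18.** With probability at least $1-9dTe^{-q}$, no vector is reset, and for all $t$ and $y\in\mathcal Y_t$,
$$|\langle y,\hat\mu_t-\mu_*\rangle|\le U_t,\qquad|\langle y,\hat\theta_t-\theta_*\rangle|\le U_t.$$

**Proof.** Let $\tilde\mu_t$ and $\tilde g_t^l$ follow the same recursions, with the same signals, but without rounding or resets. The updates are non-expansive. Until a reset occurs, each stored vector is therefore within $Th\sqrt d/2\le\sqrt\eta$ of its unrounded version.

Let $\Pi_t$ be the ordered product of the matrices $I-\eta y_iy_i^\top$ over exploration rounds $i<t$. Then
$$\tilde g_t^l=\Pi_tg_1^l,\qquad\tilde\mu_t-\mu_*=-\Pi_t\mu_*+\nu_t,\qquad \nu_t=\sum_{i<t}v_{t,i}\,\xi_i^c.$$
The matrix $\Pi_t$ and the vectors $v_{t,i}$ depend only on the fixed action sets and the exploration coins, including the sampled indices. Condition on all these coins. This changes neither the law of the initial probes nor Assumption 1, since future coins are independent of the past.

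*The noise term.* The matrix $\Gamma_t=\sum_iv_{t,i}v_{t,i}^\top$ starts at $0$. An exploration step with vector $y$ maps it to
$$(I-\eta yy^\top)\Gamma_t(I-\eta yy^\top)+\eta^2yy^\top.$$
Since $(I-\eta yy^\top)^2\preceq I-\eta yy^\top$, induction gives $\Gamma_t\preceq\eta I$. For fixed $b$ with $\|b\|\le1$, it follows that $|\langle b,\nu_t\rangle|\le R\sqrt{2\eta q}$, except with probability $2e^{-q}$.

Apply this to both signals, all rounds, the $d$ spanner vectors and the $d$ coordinate vectors. The total failure probability is at most $8dTe^{-q}$. The coordinate bounds and $\|\tilde g_t^l\|\le\sqrt d$ rule out resets.

*The initial error.* Let $v=\Pi_t^\top b_{t,i}$. A uniform sign vector $g$ has $\mathbb E\langle v,g\rangle^2=\|v\|^2$ and $\mathbb E\langle v,g\rangle^4\le3\|v\|^4$. By the Paley–Zygmund inequality, $|\langle v,g\rangle|\ge\|v\|/2$ with probability at least $3/16$. Thus, except with probability $(13/16)^J\le e^{-q}$,
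$$|\langle b_{t,i},\Pi_t\mu_*\rangle|\le S\|v\|\le2S\max_l|\langle b_{t,i},\tilde g_t^l\rangle|.$$
The same event gives this bound for $\theta_*$. There are $dT$ such events.

Adding the rounding errors, we obtain
$$|\langle b_{t,i},\hat\mu_t-\mu_*\rangle|\le2S\max_l|\langle b_{t,i},g_t^l\rangle|+(2S+1)\sqrt\eta+R\sqrt{2\eta q},$$
and likewise for $\hat\theta_t$. Summing over the spanner proves the claim. ∎

**Theorem 19 (regret bound for Algorithm 2).** Algorithm 2 is $\delta$-safe on path and uses $O(dq\log(dTq))$ bits. For action sets fixed in advance, with probability at least $1-\delta$,
$$\mathcal R(T)=O\big(q\,d^{3/2}\,T^{4/5}/\gamma^2\big).$$

**Proof.** The state consists of $J+2$ grid points of $[-F,F]^d$, which gives the memory bound. An exploration action has cost at most $c_0+\gamma(1-c_0)\le\tau$. On the event of Lemma 18, exploitation actions are feasible as well.

Consider an exploitation round with best feasible action $x_0+y^*$. If $2U_t\le\gamma$, then $(1-2U_t/\gamma)y^*$ is a candidate, so the regret is at most $2U_t/\gamma+2U_t\le4U_t/\gamma$. If $2U_t>\gamma$, the same bound holds because the regret is at most $1$.

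It remains to sum the $U_t$. Let $Z_t=\sum_l\langle y_t,\tilde g_t^l\rangle^2$ in exploration rounds and $Z_t=0$ otherwise, so that $Z_t\in[0,Jd]$. Round $t$ decreases $\sum_l\|\tilde g^l\|^2$ by at least $\eta Z_t$. Hence $\sum_tZ_t\le Jd/\eta$. By Lemma 21, except with probability $2e^{-q}$, there are at most $2pT+q$ exploration rounds and
$$\frac{p\gamma^2}d\sum_{t,i,l}\langle b_{t,i},\tilde g_t^l\rangle^2\le\frac{2Jd}\eta+2Jdq\le\frac{4Jdq}{\eta}.$$
By Cauchy–Schwarz,
$$\sum_tU_t=O\Big(\frac{qd^{3/2}}\gamma\sqrt{\frac T{p\eta}}+Td\sqrt{\eta q}\Big)=O\big(qd^{3/2}T^{4/5}/\gamma\big).$$
The regret is at most $2pT+q+\frac4\gamma\sum_tU_t$. The total failure probability is at most $11dTe^{-q}\le\delta$. ∎

### 5.3 Lower Bound

The memory of Algorithm 2 grows like $d\log(1/\delta)$. This growth is necessary until it reaches order $d^2$.

**Theorem 20.** Let $d\ge6$ and $k=\lfloor(d-2)/2\rfloor$. The conclusion of Theorem 16 holds for every $M$-bit learner that is $\delta$-safe on path and has $M\le k(\log_2(1/\delta)-16)$.

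**Proof.** We use the notation of Section 4.3 and verify (11). Fix $V$, $t$ and a unit vector $z$ with $\|P_{V^\perp}z\|>\varepsilon$. Let $u=P_{V^\perp}z/\|P_{V^\perp}z\|$, so that $\langle z,u\rangle>\varepsilon$.

Run the learner under $\mu_u$ on $\mathcal A(z_1),\dots,\mathcal A(z_{t-1})$, followed by $\mathcal A(z)$ in all remaining rounds. These sets can be drawn in advance. By (8), the pair $(\omega,m_t)$ has the same law as under $\mathbb P_V$. By (9), the learner violates the constraint in round $t$ if $z\in G_t$. Hence $\mathbb P_V(z\in G_t)\le\delta$.

By Lemma 13, the remaining vectors $z$ have measure at most $2^{n/2}\varepsilon^j$, which is at most $\zeta/16$ by (10). Since $(4n+4)/k\le12$, the hypothesis gives $\delta\le2^{-16-M/k}\le\zeta/16$. Therefore $\mathbb E_V\,\sigma(G_t)\le\zeta/8$. Markov's inequality gives (11), and Lemma 15 applies. ∎

Fix $r_0$, $c_0$ and $\tau$, and let $\delta\le2^{-32}$. Theorem 20 shows that $M\le\min\{D,\frac k2\log_2(1/\delta)\}$ forces regret $\Omega(T)$, with a constant independent of $d$, $T$ and $\delta$. Conversely, use Algorithm 2 when $\log(1/\delta)\le d$, and Algorithm 1 with $H=T$ otherwise. This takes $\widetilde O(d\min\{d,\log(1/\delta)\})$ bits and gives regret at most $\mathrm{poly}(d,\log(T/\delta))\,T^{4/5}$.

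## 6 Conclusions

The state of LC-LUCB and OPLB can be compressed to $(d^2/8+O(d))\log_2T$ bits without losing their regret rate or their uniform safety, and no further. Accepting regret $T^{1-a}$ for a smaller fixed $a>0$ saves only a constant factor. Near-linear memory becomes possible once safety is required only on path, and then each bit of confidence costs about $d$ bits of memory, up to logarithmic factors.

We leave two questions open. We do not know whether the exponent $4/5$ in Theorem 19 is the best possible with near-linear memory. We also do not know how much memory on-path safety needs against an adaptive opponent who sees the actions and signals but not the state.

## Appendix A. Proof of Lemma 8

On positive definite matrices, use the metric
$$\operatorname{dist}(W,W')=\inf\{r:e^{-r}W\preceq W'\preceq e^rW\}.$$
Choose a maximal subset of $\{I\preceq W\preceq\Lambda I\}$ whose pairwise distances exceed $\rho/2$. Let $Q(W)$ be $e^{-\rho/2}$ times a nearest element of this subset. Then $e^{-\rho}W\preceq Q(W)\preceq W$.

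The balls of radius $r=\rho/4$ around the chosen elements are disjoint and lie in $\{e^{-r}I\preceq W\preceq e^r\Lambda I\}$. Both the metric and the measure $\det(W)^{-(d+1)/2}dW$ are invariant under $W\mapsto AWA^\top$ for invertible $A$. All these balls therefore have the measure of the ball around $I$.

The Jacobian of the spectral decomposition is proportional to $\prod_{i<l}|\lambda_i-\lambda_l|$ (Muirhead, 1982, Theorem 3.2.17). In the variables $v_i=\log\lambda_i$, the measure thus has density proportional to
$$f(v)=\prod_{i<l}2\sinh(|v_i-v_l|/2).$$
The number of chosen elements is at most
$$\int_{[-r,\,\log\Lambda+r]^d}f\ \Big/\int_{[-r,r]^d}f.$$

The first cube has side at most $b=\log(e\Lambda)$. The convex function $\sum_{i<l}|v_i-v_l|$ is maximized at a vertex, so it is at most $\lfloor d^2/4\rfloor b$ on this cube. Since $2\sinh(x/2)\le e^{x/2}$, the numerator is at most $b^d(e\Lambda)^{\lfloor d^2/4\rfloor/2}$.

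For the denominator, split $[-r,r]$ into $2d$ intervals of length $r/d$, and restrict $v_i$ to the $2i$-th interval. Since $2\sinh(x/2)\ge x$, the denominator is at least $(r/d)^{d+d(d-1)/2}$. Dividing gives the stated bound. ∎

## Appendix B. Martingale Inequalities

**Lemma 21.** Let $Z_i\in[0,b]$ be adapted, with conditional means $\bar Z_i$. Let $f_i$ be predictable, and let $\xi_i$ be conditionally zero-mean and $R$-sub-Gaussian. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-q}$:
$$\sum_{i\le t}Z_i\le2\sum_{i\le t}\bar Z_i+bq,\qquad\sum_{i\le t}\bar Z_i\le2\sum_{i\le t}Z_i+2bq,\qquad2\sum_{i\le t}f_i\xi_i\le\frac12\sum_{i\le t}f_i^2+4R^2q.$$

**Proof.** On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Together with sub-Gaussianity, this shows that the exponentials of
$$\sum_{i\le t}\frac{Z_i-2\bar Z_i}b,\qquad\sum_{i\le t}\frac{\bar Z_i/2-Z_i}b,\qquad\sum_{i\le t}\Big(\frac{f_i\xi_i}{2R^2}-\frac{f_i^2}{8R^2}\Big)$$
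are supermartingales. Apply Ville's inequality to each. ∎
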